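# A Short Proof of Slot Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Object-centric models aim to store each object of a scene in its own latent slot. Brady et al. (2023) showed that this is guaranteed for an invertible model with a compositional decoder, provided the true generator is compositional and irreducible. Their proof passes through eight auxiliary results, and later derivations first translate the assumptions into a more general framework. We give a direct proof in which all of the linear algebra is one product of block matrices. It computes no ranks and never uses compositionality of the true generator. It also covers the theorem as originally worded, for differentiable maps whose derivatives need not be continuous.

## 1 Introduction

People describe a visual scene by the objects in it, and object-centric models try to learn such descriptions from unlabeled images (Locatello et al., 2020). Reconstruction alone cannot ensure this, since many different nonlinear latent variable models explain the same data (Hyvärinen & Pajunen, 1999).

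Brady et al. (2023) found structural conditions that do suffice. Informally, each pixel should respond to at most one slot (*compositionality*), and the pixels of one object should not fall into independently controlled groups (*irreducibility*). Their theorem has since been extended in several directions (Wiedemer et al., 2024; Brady et al., 2025; Matthes et al., 2026).

The routes to this theorem are, however, longer than it requires. The original proof matches the pixel sets of true and inferred slots by counting ranks. The more general treatments replace irreducibility by another condition, which must then be proved equivalent to it. Here we avoid both tasks by comparing *one inferred slot with all the others taken together*.

**Structure and Main Contributions.** We recall the generative model in §2, state the theorem in §3, and compare with earlier proofs in §4. The complete proof, in Appx. A, uses only elementary linear algebra and calculus. One block product shows that, at each point, a true slot affects only one side of the comparison (Lemma 1). That side is the same at all points (Lemma 2), and the theorem follows. Lemma 2 takes one sentence if derivatives are continuous, as they are taken to be in the earlier proofs discussed in §4. A short argument with nested segments removes that assumption.

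**Notation.** We write $[n]=\{1,\dots,n\}$. The Jacobian of $f$ is $Jf$, and $Jf_S$ consists of its rows with index in $S$. The columns of $Jf$ belonging to slot $k$ form the matrix $\partial_k f$. A matrix is *injective* if its kernel is zero.

## 2 Generative Model

The model and all definitions are those of Brady et al. (2023). An image $x\in\mathcal X\subseteq\mathbb R^N$ is produced from a latent vector $z\in\mathcal Z$ as $x=f(z)$. The generator $f:\mathcal Z\to\mathcal X$ is a *diffeomorphism*: it is bijective, and both $f$ and $f^{-1}$ are differentiable. Differentiability of maps defined on $\mathcal X$ will be used only through the chain rule. The distribution of $z$ plays no role.

### 2.1 Slots and Compositionality

The latent space is $\mathcal Z=(\mathbb R^M)^K$, and the blocks of $z=(z_1,\dots,z_K)$ are called *slots*. The pixels that respond to slot $k$ at $z$ form the set

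$$I_k(z)=\{n\in[N]:\partial_k f_n(z)\neq0\}.$$

**Definition 1 (Compositionality).** A differentiable map $f:\mathcal Z\to\mathcal X$ is *compositional* if $I_1(z),\dots,I_K(z)$ are pairwise disjoint for every $z$.

### 2.2 Mechanisms and Irreducibility

The rows of $Jf(z)$ indexed by $I_k(z)$ are called the $k$th *mechanism* at $z$. Irreducibility says that, however these rows are divided into two groups, the spans of the groups share a nonzero vector.

**Definition 2 (Irreducibility).** The map $f$ is *irreducible* if, for every $z$, every $k$, and every partition of $I_k(z)$ into nonempty sets $S_1$ and $S_2$,

$$\operatorname{rank}Jf_{S_1\cup S_2}(z)<\operatorname{rank}Jf_{S_1}(z)+\operatorname{rank}Jf_{S_2}(z).$$

## 3 Theory: Slot Identifiability

An inference model $\hat g:\mathcal X\to\mathcal Z$ returns the representation $\hat z=\hat g(f(z))$. It succeeds if it recovers the true slots up to their order and a change of coordinates within each.

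**Definition 3 (Slot Identifiability).** The model $\hat g$ *slot-identifies* $z$ if, for each $k\in[K]$, there are a unique $j\in[K]$ and a diffeomorphism $\varphi_k:\mathbb R^M\to\mathbb R^M$ with $\hat z_j=\varphi_k(z_k)$ for all $z\in\mathcal Z$.

The following is Theorem 1 of Brady et al. (2023), with their further hypothesis that $f$ is compositional left out.

**Theorem 1.** *Let $f:\mathcal Z\to\mathcal X$ be an irreducible diffeomorphism. If $\hat g:\mathcal X\to\mathcal Z$ is a diffeomorphism whose inverse $\hat f$ is compositional, then $\hat g$ slot-identifies $z$.*

**Proof Sketch.** View $\hat z$ as a function of $z$, and split it into one slot $a$ and the remainder $b$. By compositionality of $\hat f$, after ordering the pixels suitably at the given point,

$$Jf=\begin{pmatrix}A\,Ja\\ B\,Jb\end{pmatrix}$$

with $A$ and $B$ injective. The row spaces of the two blocks meet only in zero, so irreducibility places all pixels of a true slot in one block. Cancelling $A$ or $B$ in the other block shows that this slot affects only $a$ or only $b$. The choice cannot change from point to point. Each of the $K$ inferred slots therefore has a true slot to itself, and this uses up all $K$ true slots.

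**Implications for the Assumptions.** Irreducibility is needed only of the generator, and compositionality only of the decoder. This does not enlarge the class of identifiable generators, because the conclusion forces $f$ to be compositional too. It does mean that nothing has to be proved about the block structure or the ranks of the true mechanisms.

## 4 Related Work

**The Original Proof.** Brady et al. (2023) use four lemmata, three propositions and a corollary. They compute the rank of each mechanism, show by nested contradictions that each inferred pixel set meets exactly one true pixel set, reverse this statement by counting, and then pass to the latents. Two ingredients of our Lemma 1 come from their argument: cutting a true pixel set along an inferred one (their Prop. 2), and cancelling an injective block of the decoder Jacobian (their Prop. 3). Our contribution is to apply both to a single two-way split, which makes the intermediate results unnecessary. Their last step uses continuity of the Jacobian to fix the permutation of slots. Their stated definition of a diffeomorphism does not supply this continuity, and our Lemma 2 does without it.

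**Later Identifiability Results.** Wiedemer et al. (2024) extend the theorem to convex, slot-supported subsets of $\mathcal Z$. Brady et al. (2025) recover it for $C^1$ maps as the zeroth-order case of *interaction asymmetry*. This requires showing that compositionality and irreducibility are equivalent to an interaction condition holding under all slot-wise changes of basis.

The closest later work is that of Matthes et al. (2026), who treat smooth maps. They argue, as we do, that a true factor acting on several inferred factors would be reducible. Their notion of reducibility is a splitting of a tangent space into parts acting on disjoint pixels. To obtain the original theorem, they combine a proposition equating this notion with the rank condition, a local identifiability theorem, and a local-to-global theorem.

These papers reach settings that we do not, which accounts for part of their length. For Theorem 1 itself, our gain comes from working with the *rows* of the Jacobian. Definition 2 then applies as it stands, so no splitting of a true slot has to be constructed and no equivalence of definitions has to be proved.

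**Linear Algebra and Real Analysis.** Definition 2 says that the rows of each mechanism form a connected, or non-separable, matroid. The fact that such a set lies on one side of any direct sum goes back to Whitney (1935).

Using connectedness to fix a permutation is standard for $C^1$ maps (see, e.g., Lachapelle et al., 2023; Kleiner et al., 2026). Rougher maps require care: a Sobolev map whose derivative is invertible and permutes the factors almost everywhere need not be a product (Kleiner et al., 2024). For everywhere differentiable maps, constancy of the permutation can also be deduced from the Darboux property of gradients (Malý, 1996; Holický et al., 2007), so we do not regard it as a new analytic fact. Our proof uses none of these results. It adapts the classical devices of sliding a chord and of nesting chords, familiar from proofs of Darboux's theorem and of the mean value theorem.

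## 5 Discussion

**Limitations.** We keep the original modelling assumptions, including exact compositionality of the decoder and global invertibility, so occlusion and transparency remain outside the theory. Our comparison with the later papers rests on their statements and proof outlines, and is not a line count of their appendices.

**Extensions of Theory.** The value of $M$ never enters the proof. The argument applies unchanged when the $K$ true slots and the $K$ inferred slots have arbitrary positive dimensions, and matched slots then have equal dimension as a consequence.

**Concluding Remarks.** A compositional decoder divides the pixel gradients into groups with independent spans, and an irreducible object cannot be spread over two such groups. Together with connectedness of the latent space, this accounts for slot identifiability.

## A Proofs

**Notation.** Assume the hypotheses of Theorem 1. Let $h=\hat g\circ f$, with slots $h_1,\dots,h_K$, so that $\hat z=h(z)$ and $f=\hat f\circ h$. By the chain rule, $h$ is a diffeomorphism of $\mathcal Z$ and $Jh$ is invertible everywhere. Likewise, $\hat g\circ\hat f=\mathrm{id}$ shows that $J\hat f$ is injective everywhere.

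For $K=1$ there is nothing more to prove, so let $K\ge2$. In both lemmata, $j,k\in[K]$ are arbitrary and

$$a=h_j,\qquad b=(h_i)_{i\neq j}.$$

We first work at a single point.

**Lemma 1.** *At every $z\in\mathcal Z$, exactly one of $\partial_k a(z)$ and $\partial_k b(z)$ is zero.*

*Proof.* Let $S=\{n:\partial_j\hat f_n(h(z))\neq0\}$. The rows of $J\hat f(h(z))$ in $S$ vanish outside slot $j$, by compositionality. The other rows vanish inside slot $j$, by the definition of $S$. Listing the pixels in $S$ first, and the inferred slot $j$ first, the chain rule reads

$$Jf(z)=\begin{pmatrix}A&0\\0&B\end{pmatrix}\begin{pmatrix}Ja(z)\\Jb(z)\end{pmatrix}=\begin{pmatrix}A\,Ja(z)\\B\,Jb(z)\end{pmatrix},$$

where $A$ and $B$ are injective because $J\hat f$ is.

The rows of $Jh(z)$ are linearly independent, so the row spaces of the two blocks on the right meet only in zero. Ranks therefore add across $I_k(z)\cap S$ and $I_k(z)\setminus S$, and irreducibility forces one of these sets to be empty. That is, $A\,\partial_k a(z)=0$ or $B\,\partial_k b(z)=0$. By injectivity, $\partial_k a(z)=0$ or $\partial_k b(z)=0$. They are not both zero, since $Jh(z)$ is invertible. ∎

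Next, we show that the same alternative holds at all points.

**Lemma 2.** *One of $\partial_k a$ and $\partial_k b$ is zero on all of $\mathcal Z$.*

If $Jh$ is continuous, this is immediate: the two zero sets are closed and, by Lemma 1, partition the connected space $\mathcal Z$. A reader for whom diffeomorphisms are $C^1$ may therefore skip the following proof.

*Proof.* Fix a unit vector $v$ supported in slot $k$, and set

$$q(z)=\|Ja(z)v\|-\|Jb(z)v\|.$$

Since $Jh(z)v\ne0$, we have $q<0$ where $\partial_k a=0$ and $q>0$ where $\partial_k b=0$. By Lemma 1, $q$ never vanishes, and it suffices to show that its sign is constant.

By a *segment* we mean a set $s=[p,p+\delta v]$ with $\delta>0$. Put

$$Q(s)=\frac{\|a(p+\delta v)-a(p)\|-\|b(p+\delta v)-b(p)\|}{\delta}.$$

For fixed $z$ and segments $s\ni z$, differentiability at $z$ gives $h(p+\delta v)-h(p)=\delta\,Jh(z)v+o(\delta)$. Hence

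$$Q(s)\to q(z)\qquad\text{as }\delta\to0\text{ with }z\in s.\tag{1}$$

Suppose $q$ takes both signs on a set $C$ that is either $\mathcal Z$ or a segment. By (1), for every small $\delta$, the set $C$ contains two segments of length $\delta$ on which $Q$ has opposite signs. Translate one to the other inside the convex set $C$. As $h$ is continuous, we pass a segment $s\subseteq C$ of length $\delta$ with $Q(s)=0$.

The increments of $a$ and $b$ across $s$ have equal norms, so both are nonzero because $h$ is injective. Thus $s$ contains a point where $Ja\,v\neq0$ and a point where $Jb\,v\neq0$. By Lemma 1, $q$ again takes both signs on $s$.

So if $q$ took both signs on $\mathcal Z$, repeating this step would give nested segments with $Q=0$ and lengths tending to zero. At their common point, (1) would give $q=0$, a contradiction. ∎

It remains to match the slots.

**Theorem 1 (restated).** *Let $f:\mathcal Z\to\mathcal X$ be an irreducible diffeomorphism. If $\hat g:\mathcal X\to\mathcal Z$ is a diffeomorphism whose inverse $\hat f$ is compositional, then $\hat g$ slot-identifies $z$.*

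*Proof.* Since $Jh(0)$ has no zero row, we can choose for each $j$ a slot $\sigma(j)$ with $\partial_{\sigma(j)}h_j(0)\neq0$. Lemma 2 gives

$$\partial_{\sigma(j)}h_i\equiv0\qquad\text{for all }i\neq j.$$

Hence $\sigma$ is injective, and so is a permutation of $[K]$. The same display now says that $h_i$ has zero derivative in every slot other than $\sigma(i)$. Therefore

$$h(z)=\big(\varphi_{\sigma(1)}(z_{\sigma(1)}),\dots,\varphi_{\sigma(K)}(z_{\sigma(K)})\big)$$

for differentiable maps $\varphi_k:\mathbb R^M\to\mathbb R^M$. Each $\varphi_k$ is bijective because $h$ is. Its inverse is differentiable because it gives the $k$th slot of $h^{-1}$. Thus $\hat z_j=\varphi_k(z_k)$ for $j=\sigma^{-1}(k)$, and this $j$ is unique because no other inferred slot depends on $z_k$. ∎
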